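# A Short Proof of the Ito Diffusion Approximation for Ito Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Ustimenko and Beznosikov (2024) bound the $\mathcal W_2$-distance between an Ito chain, an Euler-type recursion with inexact coefficients and non-Gaussian state-dependent noise, and the associated diffusion. Their argument passes through three auxiliary processes, a Girsanov-type theorem and a transport–entropy inequality. We prove their theorem with one coupling and one induction. The noise of the chain is built, block by block, from the Brownian path that drives the diffusion, and the two equations are then subtracted. Only second moments are estimated. The proof also removes the second term of the original bound, needs no ellipticity and gives explicit constants.

## 1 Introduction

Many algorithms for sampling, optimization and boosting take small noisy steps, and one would like to replace them by a diffusion with a controlled error. Ustimenko and Beznosikov (2024), cited below as [UB], treat such algorithms together through the *Ito chain*

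$$X_{k+1}=X_k+\eta\big(b(X_k)+\delta_k\big)+\sqrt{\eta^{1+\gamma}}\,\big(\sigma(X_k)+\Delta_k\big)\epsilon_k(X_k).\tag{1}$$

Here $\eta$ is the stepsize, $\epsilon_k$ is a normalized noise, and $\delta_k,\Delta_k$ are errors in the coefficients. Langevin-type methods have $\gamma=0$, and stochastic gradient descent (SGD) has $\gamma=1$. The chain is compared with the diffusion

$$\mathrm dZ_t=b(Z_t)\,\mathrm dt+\sqrt{\eta^\gamma}\,\sigma(Z_t)\,\mathrm dW_t.\tag{2}$$

The main result of [UB], their Theorem 2, states that for every $k$, with $T=k\eta$,

$$\mathcal W_2\big(\mathcal L(X_k),\mathcal L(Z_{T})\big)=\mathcal O\Big((1+T^{1/2})e^{\mathcal O(T)}\eta^\theta+T^{1/4}e^{\mathcal O(T)}\eta^{\frac\theta2+\frac\gamma4}\Big),\tag{3}$$

$$\theta=\min\Big\{\alpha,\ \frac{(\gamma+1)(1+\chi_0)+(\gamma+\beta)(1-\chi_0)}4\Big\}.$$

The exponents $\alpha,\beta$ come from Assumption 1 below. The indicator $\chi_0$ equals $1$ for Gaussian noise and $0$ otherwise.

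### 1.1 Our Contribution and Related Works

• **A direct proof.** We compare (1) with (2) without any intermediate chain or diffusion. Three parts of the original argument disappear.

*Auxiliary dynamics.* [UB] introduce a Gaussian chain with an artificial restoring drift ("window coupling"), its interpolation, and a covariance-corrected diffusion. We keep both equations as they are and only choose the joint law of their noises.

*Change of measure.* To remove the artificial drifts, [UB] prove an entropy bound using the theorems of Girsanov and Gyöngy. They return to $\mathcal W_2$ through an exponential moment estimate and the Bolley–Villani inequality. We add no drift, so there is nothing to remove.

*A priori estimates for the chain.* We need moment and increment bounds only for the diffusion.

No lemma of [UB] is used. The textbook facts we rely on are listed in Appendix A.

• **A stronger conclusion.** We obtain (3) without its second term, and $\sigma$ may be degenerate. Table 1 shows the effect on the rates. We do not claim that these rates are optimal for each particular algorithm.

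**Table 1.** Exponent of $\eta$ on a fixed time horizon, with parameters as in [UB].

| Case | $\gamma$ | $\alpha$ | Noise | From (3) | Theorem 1 |
|---|---|---|---|---|---|
| Stochastic gradient Langevin dynamics | 0 | 1/2 | $\beta=1$ | 1/4 | **1/2** |
| SGD | 1 | $\infty$ | Gaussian | 3/4 | **1** |
| SGD, stochastic gradient boosting | 1 | $\infty$ | $\beta=0$ | 5/8 | **3/4** |
| Stochastic gradient Langevin boosting | 0 | 1/2 | $\beta=0$ | 1/8 | **1/4** |

The fifth column is computed from (3). For the last two rows, Table 3 of [UB] lists $1/2$ and $1/4$ instead.

• **Origin of the ideas.** The proof combines known devices.

*Blocks.* From [UB] we take the optimal coupling of a block sum of noise with a Gaussian vector, and the length of the blocks. Earlier, Fournier (2011) compared one-dimensional Lévy-driven and Brownian equations using Rio's $\mathcal W_2$ central limit theorem, orthogonality of the coupling errors and a Gronwall argument. He balances the same two errors as we do, for a driving noise that does not depend on the state.

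*Coupling along the diffusion.* The closest construction is that of Fontaine, De Bortoli and Durmus (2021, Theorem 1). They couple the noise of SGD with Brownian motion one step at a time, at the current position of the diffusion. Up to a logarithm, this gives order $\eta$ for Gaussian noise and $\eta^{1/2}$ for general noise. Our coupling is a block version of theirs. Single steps would give no convergence for general noise when $\gamma=0$.

*Other settings.* Cheng et al. (2020) prove $\mathcal W_1$ bounds under dissipativity. Kifer (2020) uses blocks for strong approximation with weakly dependent noise. Konakov, Kucher and Mammen (2026) couple chains and diffusions with high probability, assuming bounded coefficients, ellipticity and smooth noise densities. These results do not contain (3), and we know of no proof of (3) in full generality other than that of [UB].

## 2 Problem Setup and Assumptions

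Let $X_0=Z_0=x_0\in\mathbb R^d$, $\eta\in(0,1]$ and $\gamma\in[0,1]$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|V\|=(\mathbb E|V|^2)^{1/2}$.

Each step of the chain uses fresh randomness. Formally, $\epsilon_k(x)=\epsilon(x,\xi_k)$, where $\epsilon$ is Borel and the *seeds* $\xi_0,\xi_1,\dots$ are independent random elements of a Polish space. The errors $\delta_k,\Delta_k$ are Borel functions of $\xi_0,\dots,\xi_{k-1}$, for example functions of $X_k$.

**Assumption 1.** For some $M_0,M_1,M_\epsilon,\sigma_1\ge0$, $\alpha>0$ and $\beta\in[0,1]$, the following hold for all $x,x'\in\mathbb R^d$, $k\ge0$ and $S\ge1$.

• **(A1)** Drift: $|b(x)-b(x')|\le M_0|x-x'|$.

• **(A2)** Drift error: $|\delta_k|^2\le M_1^2\eta^{2\alpha}(1+|X_k|^2)$.

• **(A3)** Noise: $\mathbb E\,\epsilon_k(x)=0$, $\ \mathbb E\,\epsilon_k(x)\epsilon_k(x)^{\mathrm T}=I_d$, and
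$$\mathcal W_2^2\Big(\mathcal N(0,SI_d),\ \mathcal L\Big(\sum_{i=0}^{S-1}\epsilon_{k+i}(x)\Big)\Big)\le M_\epsilon^2\eta^\beta .$$

• **(A4)** Covariance coefficient: $\sigma(x)$ is symmetric, $0\preceq\sigma(x)\preceq\sigma_1I_d$, and
$$\|\sigma(x)\epsilon_k(x)-\sigma(x')\epsilon_k(x')\|\le M_0|x-x'| .$$

• **(A5)** Covariance error: $\eta^\gamma|\Delta_k|^2\le M_1^2\eta^{2\alpha}(1+|X_k|^2)$.

This is Assumption 1 of [UB] without uniform ellipticity and without the symmetry of $\Delta_k$. They display (A3) for the block starting at $0$ and apply it to every block, which is the same condition for their homogeneous chains.

Gaussian noise satisfies (A3) with $M_\epsilon=0$ and any $\beta$. In that case we take $\beta=1$, which does not change $\theta$. Both values of $\chi_0$ are then covered by one formula:
$$\theta=\min\Big\{\alpha,\ \frac\gamma2+\frac{1+\beta}4\Big\}.$$
All constants are expressed through
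$$M=1+M_0+M_1,\qquad R=1+|x_0|+|b(0)|+\sigma_1\big(\sqrt d+M_\epsilon\big).$$

## 3 Main Results

The proofs of the statements in this section are in Appendix B.

### 3.1 Regularity of the Diffusion

Condition (A4) concerns the product $\sigma\epsilon_k$, so we first check that $\sigma$ itself is Lipschitz. This is a form of the inequality of Araki and Yamagami (1981), for which we include a short proof. The usual moment bounds for (2) follow.

**Lemma 1.** *Under Assumption 1, $|\sigma(x)-\sigma(x')|\le\sqrt2M_0|x-x'|$. Equation (2) has a unique strong solution, and for $0\le s\le t$,*
$$1+\|Z_t\|\le Re^{Mt},\qquad \|Z_t-Z_s\|\le MRe^{Mt}\Big(t-s+\sqrt{\eta^\gamma(t-s)}\Big).$$

### 3.2 Building the Noise from the Diffusion

We group the steps into blocks $I_n=\{nS,\dots,nS+S-1\}$ of duration $h=S\eta$. Freezing the argument of the noise on a block will cost about $\eta^\gamma h$ in mean square. Replacing block sums by Gaussians will cost about $\eta^{\gamma+\beta}/S$. To balance the two we take $S=\lfloor\eta^{-(1-\beta)/2}\rfloor$. Since $r/2\le\lfloor r\rfloor\le r$ for $r\ge1$,

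$$\eta\le h\le1,\qquad \eta^\gamma h\le\eta^{2\theta},\qquad \eta^{\gamma+\beta}/S\le2\eta^{2\theta}.\tag{4}$$

Start from $W$ and the solution $Z$ of (2), and put $w_j=(W_{(j+1)\eta}-W_{j\eta})/\sqrt\eta$. For $j\in I_n$, let $Y_j$ be $Z_{nh}$ with each coordinate rounded down to a multiple of $\eta/\sqrt d$. Thus $Y_j$ is constant on each block and $|Y_j-Z_{nh}|\le\eta$. Because of the rounding, only countably many couplings are needed, so no measurable selection is involved.

On each block we draw the seeds so that $\sum_j\epsilon_j(Y_j)$ is optimally coupled with $\sum_jw_j$. The coupling depends on the past, but the conditional law of the seeds does not.

**Lemma 2.** *Under Assumption 1, on an extension of the probability space of $W$ there are seeds $(\xi_j)$ with the prescribed joint law, and a filtration $(\mathcal H_j)$, such that:*

*(a) $Y_j,\xi_0,\dots,\xi_{j-1}$ are $\mathcal H_j$-measurable, and $\xi_j$ is independent of $\mathcal H_j$;*

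*(b) for every $k\ge0$,*
$$\Big\|\sum_{j<k}\sigma(Y_j)\big(\epsilon_j(Y_j)-w_j\big)\Big\|^2\le\sigma_1^2\Big(\frac kS\,M_\epsilon^2\eta^\beta+4dS\Big).$$

### 3.3 Comparing the Two Equations

Run (1) with these seeds. The chain is a function of its seeds, so its law is unchanged. Subtracting (2) from (1) leaves a drift term and three noise terms, which correspond to the replacements
$$\big(\sigma(X_j)+\Delta_j\big)\epsilon_j(X_j)\ \to\ \sigma(Y_j)\epsilon_j(Y_j)\ \to\ \sigma(Y_j)w_j\ \to\ \frac1{\sqrt\eta}\int_{j\eta}^{(j+1)\eta}\sigma(Z_t)\,\mathrm dW_t .$$
Each noise term is a martingale in its own filtration: that of the steps, of the blocks, and of $W$, respectively. We add their norms by the triangle inequality, so the dependence between $\xi_j$ and $W$ inside a block never has to be examined.

**Lemma 3.** *Under Assumption 1 and this coupling, the errors $u_k=\|X_k-Z_{k\eta}\|$ satisfy*
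$$u_k\le M\eta\sum_{j<k}u_j+M\Big(\eta\sum_{j<k}u_j^2\Big)^{1/2}+12M^2R\,e^{(M+1)k\eta}\,\eta^\theta .$$

### 3.4 Final Result

An induction with an exponential weight, as in Bielecki (1956), solves this inequality.

**Theorem 1.** *Under Assumption 1, for every $k\ge0$,*
$$\mathcal W_2\big(\mathcal L(X_k),\mathcal L(Z_{k\eta})\big)\le24M^2R\,e^{8M^2k\eta}\,\eta^\theta .$$

The constants $M$ and $R$ involve neither $\eta$ nor $k$. The right-hand side is therefore covered by the first term of (3) alone.

**Corollary 1** (Theorem 2 of [UB]). *Under Assumption 1, the bound (3) holds for all $k\ge0$.*

*Remark.* We freeze only the noise on a block, and not the drift. This is why the freezing error is $\eta^\gamma h$. Lemma 1 of [UB] has $h$ in its place, which is too large for the stated exponent in some cases with $\gamma=1$. For SGD with Gaussian noise, $h=\eta$ while $\eta^{2\theta}=\eta^2$. Theorem 1 confirms the stated exponent in these cases too.

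## 4 Conclusion

The diffusion approximation of Ito chains follows from a mean-square comparison, once the noise of the chain is built blockwise from the Brownian path. The resulting error is $\mathcal O(e^{\mathcal O(k\eta)}\eta^\theta)$, without convexity, dissipativity or ellipticity.

## References

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81:89–96, 1981.

A. Bielecki. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bulletin de l'Académie Polonaise des Sciences*, 4:261–264, 1956.

X. Cheng, D. Yin, P. L. Bartlett and M. I. Jordan. Stochastic gradient and Langevin processes. *ICML*, 2020. arXiv:1907.03215.

X. Fontaine, V. De Bortoli and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021. arXiv:2004.04193.

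N. Fournier. Simulation and approximation of Lévy-driven stochastic differential equations. *ESAIM: Probability and Statistics*, 15, 2011. arXiv:0901.3082.

O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.

I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer, 1991.

Y. Kifer. Strong diffusion approximation in averaging and value computation in Dynkin's games. arXiv:2011.07907, 2020.

V. Konakov, D. Kucher and E. Mammen. Strong invariance principles for diffusions, Markov chains and their perturbations. arXiv:2606.11142, 2026.

[UB] A. Ustimenko and A. Beznosikov. Ito diffusion approximation of universal Ito chains for sampling, optimization and boosting. *ICLR*, 2024. arXiv:2310.06081.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A Preliminaries

Besides the Ito isometry and the inequalities of Minkowski, Bessel and Gronwall, we use three standard facts.

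**Statement 1** (Villani, 2009, Theorem 4.1). For laws $\mu,\nu$ on $\mathbb R^d$ with finite second moments, the infimum in $\mathcal W_2(\mu,\nu)=\inf\{\|V-V'\|:V\sim\mu,\ V'\sim\nu\}$ is attained.

**Statement 2** (sampling from a conditional law; Kallenberg, 2002, Theorem 6.10). Let $(A,B)$ be a pair of random elements of Polish spaces. There is a Borel map $f$ such that $(A',f(A',U))$ has the law of $(A,B)$ whenever $A'$ has the law of $A$ and $U$ is uniform on $[0,1]$ and independent of $A'$.

**Statement 3** (Karatzas and Shreve, 1991, Theorems 5.2.5 and 5.2.9). A stochastic differential equation with globally Lipschitz coefficients and a deterministic initial point has a unique strong solution. Its second moments are bounded on bounded time intervals.

## Appendix B Missing Proofs

### B.1 Proof of Lemma 1

Put $A=\sigma(x)$, $B=\sigma(x')$, $v=\epsilon_0(x)$ and $v'=\epsilon_0(x')$. Choose orthonormal eigenbases with $Ae_i=\kappa_ie_i$ and $Bf_j=\nu_jf_j$, where $\kappa_i,\nu_j\ge0$. Let
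$$p_{ij}=\langle e_i,f_j\rangle,\qquad q_{ij}=\mathbb E\big[\langle e_i,v\rangle\langle f_j,v'\rangle\big].$$
By (A3), each of the families $(\langle e_i,v\rangle)_i$ and $(\langle f_j,v'\rangle)_j$ is orthonormal in $L^2$. Bessel's inequality gives $\sum_iq_{ij}^2\le1$ and $\sum_jq_{ij}^2\le1$. Hence
$$2\,\mathbb E\langle Av,Bv'\rangle=\sum_{i,j}2\kappa_i\nu_jp_{ij}q_{ij}\le\sum_{i,j}\Big(\kappa_i\nu_jp_{ij}^2+\frac{\kappa_i^2+\nu_j^2}2\,q_{ij}^2\Big)\le\operatorname{Tr}(AB)+\frac{|A|^2+|B|^2}2 .$$
Therefore $\|Av-Bv'\|^2=|A|^2+|B|^2-2\,\mathbb E\langle Av,Bv'\rangle\ge\frac12|A-B|^2$, and (A4) gives the Lipschitz bound.

Statement 3 now applies to (2). By (A1), the bound $|\sigma|\le\sigma_1\sqrt d$ and the Ito isometry,
$$\|Z_t-Z_s\|\le\int_s^t\big(|b(0)|+M_0\|Z_r\|\big)\,\mathrm dr+\sigma_1\sqrt{d\,\eta^\gamma(t-s)} .\tag{5}$$
Taking $s=0$ gives $1+\|Z_t\|\le Re^t+M_0\int_0^t\|Z_r\|\,\mathrm dr$. Gronwall's inequality yields $1+\|Z_t\|\le Re^{(1+M_0)t}\le Re^{Mt}$. The integrand in (5) is then at most $MRe^{Mt}$, which proves the increment bound. ∎

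### B.2 Proof of Lemma 2

Let $U_0,U_1,\dots$ be independent uniform variables on $[0,1]$, independent of $W$. Put $G_n=\sum_{j\in I_n}w_j\sim\mathcal N(0,SI_d)$.

*One block at a fixed point.* Fix $n$ and a grid point $y\in(\eta/\sqrt d)\mathbb Z^d$. Let $\Xi=(\tilde\xi_j)_{j\in I_n}$ have the law prescribed for the seeds of this block, and let $V=\sum_{j\in I_n}\epsilon(y,\tilde\xi_j)$. Apply Statement 2 to an optimal coupling of $\mathcal L(V)$ and $\mathcal N(0,SI_d)$. This gives $G\sim\mathcal N(0,SI_d)$, defined jointly with $\Xi$, for which (A3) reads
$$\|V-G\|^2\le M_\epsilon^2\eta^\beta.\tag{6}$$
Apply Statement 2 again, now to $(G,\Xi)$. This gives a Borel map $F_{n,y}$ such that $(G_n,F_{n,y}(G_n,U_n))$ has the law of $(G,\Xi)$.

*The seeds.* Define
$$(\xi_j)_{j\in I_n}=F_{n,Y_{nS}}(G_n,U_n),\qquad n\ge0 .$$
This is measurable because the grid is countable. Let $\mathcal F_n$ be generated by $(W_t)_{t\le nh}$ and $U_0,\dots,U_{n-1}$. The point $Y_{nS}$ and the seeds of earlier blocks are $\mathcal F_n$-measurable, while $((w_j)_{j\in I_n},U_n)$ is independent of $\mathcal F_n$. So, conditionally on $\mathcal F_n$, the pair $(G_n,(\xi_j)_{j\in I_n})$ has the law of the pair $(G,\Xi)$ built for $y=Y_{nS}$.

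*Proof of (a).* The law of $\Xi$ does not depend on $y$. Thus the seeds of block $n$ have the prescribed product law and are independent of $\mathcal F_n$. In particular, the whole sequence has the prescribed law. For $j\in I_n$, let $\mathcal H_j$ be generated by $\mathcal F_n$ and the $\xi_i$ with $nS\le i<j$. These $\sigma$-fields increase, since $\mathcal H_j\subset\mathcal F_{n+1}=\mathcal H_{(n+1)S}$, and they satisfy (a).

*Proof of (b).* Split the sum into the contributions of the blocks,
$$N_n=\sigma(Y_{nS})\Big(\sum_{j\in I_n,\,j<k}\epsilon_j(Y_{nS})-\sum_{j\in I_n,\,j<k}w_j\Big).$$
Given $\mathcal F_n$, each of the two sums consists of at most $S$ independent centered vectors with identity covariance. Hence $\mathbb E[N_n\mid\mathcal F_n]=0$ and $\|N_n\|\le2\sigma_1\sqrt{dS}$. As $N_n$ is $\mathcal F_{n+1}$-measurable, the $N_n$ are orthogonal in $L^2$.

For a complete block, (6) gives $\|N_n\|^2\le\sigma_1^2M_\epsilon^2\eta^\beta$. There are at most $k/S$ complete blocks and at most one incomplete block, and (b) follows. ∎

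### B.3 Proof of Lemma 3

Fix $k$, and put $T=k\eta$ and $a=3MRe^{MT}\eta^\theta$. We may assume $u_j<\infty$ for all $j<k$, since otherwise there is nothing to prove.

Let $j<k$ and $t\in[j\eta,(j+1)\eta]$. We have $\eta\le\sqrt{\eta^{1+\gamma}}\le\sqrt{\eta^\gamma h}$ and $\eta\le h\le\sqrt h$. So Lemma 1 and (4) give
$$\|Z_t-Z_{j\eta}\|\le2MRe^{MT}\sqrt{\eta^\gamma h}\le a,\qquad \sqrt{\eta^\gamma}\,\|Z_t-Y_j\|\le\sqrt{\eta^\gamma}\big(2MRe^{MT}\sqrt h+\eta\big)\le a .\tag{7}$$
By (A2), (A5), Lemma 1 and $\eta^\alpha\le\eta^\theta\le1$,
$$\max\big\{\|\delta_j\|,\ \sqrt{\eta^\gamma}\,\|\Delta_j\|\big\}\le M_1\eta^\alpha\big(1+\|Z_{j\eta}\|+u_j\big)\le M_1(u_j+a).\tag{8}$$

Set $D_j=(\sigma(X_j)+\Delta_j)\epsilon_j(X_j)-\sigma(Y_j)\epsilon_j(Y_j)$. Summing (1) and subtracting the integral form of (2), we get $X_k-Z_T=E_1+E_2+E_3+E_4$, where
$$\begin{aligned}
E_1&=\sum_{j<k}\int_{j\eta}^{(j+1)\eta}\big(b(X_j)+\delta_j-b(Z_t)\big)\,\mathrm dt, &
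E_2&=\sqrt{\eta^{1+\gamma}}\sum_{j<k}D_j,\\
E_3&=\sqrt{\eta^{1+\gamma}}\sum_{j<k}\sigma(Y_j)\big(\epsilon_j(Y_j)-w_j\big), &
E_4&=\sqrt{\eta^\gamma}\sum_{j<k}\int_{j\eta}^{(j+1)\eta}\big(\sigma(Y_j)-\sigma(Z_t)\big)\,\mathrm dW_t .
\end{aligned}$$

*First term.* By (A1), (7) and (8), the integrand has $L^2$-norm at most $(M_0+M_1)(u_j+a)$. Hence
$$\|E_1\|\le M\eta\sum_{j<k}u_j+MaT .$$

*Second term.* By Lemma 2(a), $X_j,Y_j,\Delta_j$ are $\mathcal H_j$-measurable and $\xi_j$ is independent of $\mathcal H_j$. We may therefore apply (A3) and (A4) conditionally on $\mathcal H_j$. This gives $\mathbb E[D_j\mid\mathcal H_j]=0$ and
$$\sqrt{\eta^\gamma}\,\|D_j\|\le\sqrt{\eta^\gamma}\big(M_0\|X_j-Y_j\|+\|\Delta_j\|\big)\le M(u_j+a),$$
where the last step uses (7) at $t=j\eta$ and (8). Since $D_j$ is $\mathcal H_{j+1}$-measurable, the $D_j$ are orthogonal. Hence
$$\|E_2\|\le M\Big(\eta\sum_{j<k}(u_j+a)^2\Big)^{1/2}\le M\Big(\eta\sum_{j<k}u_j^2\Big)^{1/2}+Ma\sqrt T .$$

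*Third term.* By Lemma 2(b) and (4),
$$\|E_3\|^2\le\sigma_1^2\Big(TM_\epsilon^2\,\frac{\eta^{\gamma+\beta}}S+4d\,\eta^\gamma h\Big)\le(2T+4)R^2\eta^{2\theta}\le(1+T)\,a^2 .$$

*Fourth term.* The integrand involves only the past of $Z$, so it is adapted to the filtration of $W$. The Ito isometry, Lemma 1 and (7) give
$$\|E_4\|^2\le2M_0^2\,a^2\,T .$$

Each of $T$, $\sqrt T$, $\sqrt{1+T}$ and $\sqrt{2T}$ is at most $1+T\le e^T$. In the sum of the four norms, the terms containing $a$ therefore total at most $4Mae^T=12M^2Re^{(M+1)T}\eta^\theta$. ∎

### B.4 Proof of Theorem 1

Let $K=24M^2R\,\eta^\theta$ and $\lambda=8M^2$, so that $\lambda\ge M+1$. We show by induction that $u_k\le Ke^{\lambda k\eta}$.

We have $u_0=0$. Suppose the bound holds for all $j<k$. For any $c>0$,
$$\eta\sum_{j<k}e^{cj\eta}\le\int_0^{k\eta}e^{ct}\,\mathrm dt\le\frac{e^{ck\eta}}c .$$
Using this with $c=\lambda$ and $c=2\lambda$ in Lemma 3, we obtain
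$$u_k\le Ke^{\lambda k\eta}\Big(\frac M\lambda+\frac M{\sqrt{2\lambda}}+\frac12\Big)\le Ke^{\lambda k\eta}\Big(\frac18+\frac14+\frac12\Big)\le Ke^{\lambda k\eta}.$$
Finally, $(X_k,Z_{k\eta})$ is a coupling of the two laws, so $\mathcal W_2\big(\mathcal L(X_k),\mathcal L(Z_{k\eta})\big)\le u_k$. ∎
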